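# Decision-Observable Reinforcement Learning with Unknown Kernels: Continuation Dimension, Optimistic Plans, and the Optimal Charge

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observed task can have a huge hidden state and still be solved with a small memory. We show that the cost of learning such a task can depend on the decision alone. We work in decision-observable reinforcement learning (Wang, 2026), where a learner pays for episodes, audits, and verified outcomes, and certifies its regret against the best full-history policy. The *decision-continuation dimension* is the rank of the matrix that records what an optimal policy earns when it continues from one history while another actually occurred. Suppose an audit returns $d$ noisy statistics whose means span the columns of this matrix with bounded coefficients. With $A$ choices, $O$ reports, and horizon $H$, we certify regret $\varepsilon$ using $\widetilde{\mathcal O}(AO^2d^2H^2/\varepsilon^2)$ audited episodes and $\widetilde{\mathcal O}(d^2/\varepsilon^2)$ verifications. The kernels are otherwise arbitrary: there is no model class, and no bound on the number of hidden states or on the rank of the process. Up to logarithms, the episode count is optimal in all five parameters, and the verification count is optimal when $H\ge d$.

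## 1 Introduction

An agent often needs to know much less than the state of its environment. A debugging agent must remember which explanations of a fault are still plausible, but it need not model the machine. A maintenance planner must track the wear of each component, but not the joint law of all its sensors.

The known guarantees for partially observed reinforcement learning do not reflect this. They pay for the number of hidden states, for the rank of the whole process, or for a class that represents the values of every candidate policy. Wang (2026) introduced a contract in which each piece of evidence has a price, and analyzed it for finitely many known worlds and for a class of noisy parities. The main theoretical problem left there is to handle unknown kernels, at a charge polynomial in a "decision-continuation dimension" and with a matching lower bound. That paper does not define the dimension. We define it and prove both bounds.

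**Continuations of one policy.** Fix an optimal policy and two histories $g,h$ of the same length. Let $\alpha_h(g)$ be the expected outcome if $g$ occurred and the policy carries on as if it had seen $h$. We assume only that each function $\alpha_h$ is linear in the mean audit reply. The coefficients are unknown, and there is one coefficient vector for each of exponentially many histories. Other policies need not have linear values, and the replies need not evolve linearly. The learner cannot estimate the kernels. It learns instead which Bellman equations between coefficient vectors are true.

**Contributions.**

1. *A dimension* (§4). The decision-continuation dimension is the smallest length of an audit that spans an optimal policy. It is at most the number of hidden states, and at most the number of memory states of that policy.
2. *A learner for unknown kernels* (§5.1). In every world, it competes with every policy that the audit spans, even approximately. Its main tool is a confidence ellipsoid that is updated multiplicatively and fits no regression.
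3. *A matching lower bound* (§5.2). It determines the optimal charge up to logarithms.
4. *Learning without privileged access* (§5.3). An ordinary experiment that ends the episode can replace the audit, at the cost of one more factor $H$.

**Results in brief.** Let an episode cost $c_0$, its audit $c_a$, and its verification $c_v\ge c_a$. Under the conditions of Corollary 8, the minimax charge of certifying regret $\varepsilon$ is
$$
\widetilde\Theta\Big(\frac{d^2}{\varepsilon^2}\Big[(c_0+c_a)\,AO^2H^2+c_v\Big]\Big).
$$
The learner attains it by verifying about one episode in every $AO^2H^2$.

**Organization.** Section 2 discusses earlier work, Section 3 states the contract, and Section 4 defines the dimension. Section 5 gives the results and Section 6 their limits. The appendices contain all proofs.

## 2 Related work

**Partial observability and memory.** General POMDPs need exponentially many episodes (Krishnamurthy et al., 2016). Polynomial bounds hold when short futures determine the law of the hidden state (Jin et al., 2020; Liu et al., 2022), and for stable low-rank predictive state representations (Chen et al., 2023). These methods estimate a model. Our continuation values are the $\alpha$-vectors of Smallwood and Sondik (1973). Poupart and Boutilier (2002) compress a known POMDP to a subspace that contains the $\alpha$-vectors of all policies.

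The closest work is that of Uehara et al. (2022), whose value link functions express values as means of observable quantities. We use the same idea. They require link functions for every policy in a finite-window class, together with a low-rank Bellman loss. We require a linear link for one policy, with unrestricted memory. To our knowledge, no polynomial bound was known under this hypothesis.

**Privileged information.** Lee et al. (2023) and Cai et al. (2024) reveal the hidden state during training, and Guo et al. (2024) reveal extra observations of it. Their guarantees concern finite hidden state spaces. Baisero and Amato (2022) study critics that depend on both the history and the state.

**Realizability of optimal values.** Optimism combined with a telescoping sum of average Bellman errors is due to Jiang et al. (2017). Du et al. (2021) use it for MDPs in which $Q^\star$ and $V^\star$ are linear in known features at all states. Their hypotheses have a fixed number of vectors per step, while ours are trees of vectors. Linearity at reachable states alone can require exponentially many samples (Weisz et al., 2022). This is why our hypothesis also involves the entries $\alpha_h(g)$ with $g\ne h$.

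**Techniques.** Determinant potentials are standard for linear bandits (Abbasi-Yadkori et al., 2011), and multiplicative rescaling appears in the perceptron of Dunagan and Vempala (2008). Our lower bound combines Assouad's method with the dyadic counters of Dwork et al. (2010) and Chan et al. (2011).

## 3 Decision-observable reinforcement learning

We use the contract of Wang (2026), with finite alphabets and an exact verifier.

**Definition 1 (Audited decision process).** An episode has $H$ steps and an arbitrary latent trajectory. At step $t$ the agent makes a choice $u_t\in[A]$ and receives a report $o_t\in[O]$. Its history is $h_t=(u_1,o_1,\dots,u_{t-1},o_{t-1})$. The episode ends with an outcome $Y\in[0,1]$. For $2\le t\le H+1$, the *audit reply* $\xi_t\in\mathbb R^d$ is a possibly noisy function of what happened in the first $t-1$ steps. We set $\xi_1=1$.

A history is *reachable* if some policy produces it with positive probability. For reachable $g$, write $P(o\mid g,u)$ for the law of the next report, and
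$$
\varphi(g)=\mathbb E[\xi_t\mid h_t=g],\qquad \mu(g)=\mathbb E[Y\mid h_{H+1}=g].
$$
These quantities are unknown, and they do not depend on the policy.

Let $\Pi$ be a known set of deterministic history-dependent policies, by default all of them. Put $J(\pi)=\mathbb E^\pi Y$ and $V^\star=\max_{\pi\in\Pi}J(\pi)$. A free proxy is one of the reports. Audits bought at deployment count as choices: their prices are absorbed into $Y$ by rescaling, and their budget restricts $\Pi$.

**Training access and the charge.** An episode costs $c_0$ and shows its history. Afterwards the learner may pay $c_a$ to see its audit replies and $c_v$ to see $Y$. It returns a mixture $\widehat\pi$ of policies in $\Pi$ and a certificate $\widehat R$. It is *$\delta$-sound* on a class if $V^\star-J(\widehat\pi)\le\widehat R$ with probability at least $1-\delta$ on every member.

**Scale.** The learner knows $\Lambda\ge1$ and compact sets $\mathcal W_t\subset\mathbb R^d$ of coefficients such that $|\langle w,\xi_t\rangle|\le\Lambda$ always holds for $w\in\mathcal W_t$. We set $\mathcal W_1=[0,1]$. A linear change of coordinates (Appendix A.1) ensures
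$$
\|\xi_t\|_2\le1,\qquad \|w\|_2\le\Lambda\sqrt d\quad(w\in\mathcal W_t).\tag{1}
$$

## 4 The decision-continuation dimension

The *tree* of a deterministic policy $\pi$ consists of the histories in which every choice is the one $\pi$ prescribes. Their reports are arbitrary, whether possible or not. For $h$ in the tree and reachable $g$ of the same length, define the *continuation value* by $\alpha_h(g)=\mu(g)$ at full length, and otherwise by
$$
\alpha_h(g)=\sum_oP(o\mid g,u)\,\alpha_{huo}(guo),\qquad u=\pi(h).\tag{2}
$$
Terms of probability zero are omitted. At the root, $\alpha_\varnothing(\varnothing)=J(\pi)$.

**Definition 2 (Decision-continuation dimension).** Let $d(\pi)$ be the largest rank, over all lengths, of the matrix $(\alpha_h(g))_{g,h}$. The dimension of a world is the minimum of $d(\pi)$ over optimal $\pi\in\Pi$.

**Definition 3 (Spanned policy).** The audit *$\zeta$-spans* $\pi$ if, for every $h$ of length $t-1$ in its tree, some $w_h\in\mathcal W_t$ satisfies
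$$
|\alpha_h(g)-\langle w_h,\varphi(g)\rangle|\le\zeta\quad\text{for all reachable $g$ of length $t-1$.}
$$
It *spans* $\pi$ if this holds with $\zeta=0$. The class $\mathcal M(d,\Lambda)$ consists of all instances in which the audit spans some optimal policy.

**Proposition 4 (Bounds on the dimension).**

1. A spanning audit has length at least $d(\pi)$. If $d(\pi)\ge1$, some audit of length $d(\pi)$ spans $\pi$ with $\Lambda=d(\pi)$.
2. If the world is a POMDP with $S$ hidden states per step, then $d(\pi)\le S$. An audit of the state spans every policy with $\Lambda=1$.
3. If $\pi$ acts on a recursively updated register with $r$ values, then $d(\pi)\le r$ in every world.

In the parity class of Wang (2026) without deployment audits, a one-bit register is optimal. Its dimension is therefore at most $2$, although its belief takes $2^k$ values.

**Example.** Serve $k$ independent two-state POMDPs in turn, and let the mean outcome be the average of their final-state payoffs. Treating them separately is optimal. The continuation values of that policy are means of affine functions of the states $z_1,\dots,z_k\in\{\pm1\}$. The audit $(1,z_1,\dots,z_k)$ thus spans it with $d=k+1$ and $\Lambda=1$, although there are $2^k$ hidden states. Spanning survives if we append coordinates with arbitrary nonlinear dynamics, and the learner need not know which coordinates matter.

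**Boundary: a small dimension needs audits.** In a combination lock, $Y=1$ exactly when all $H$ choices match a secret. The indicator that all choices so far are right spans the optimal policy, so the lock lies in $\mathcal M(1,1)$. Without audits it needs $\Omega(A^H)$ episodes at constant accuracy (Krishnamurthy et al., 2016).

## 5 Certified learning with unknown kernels

### 5.1 An optimistic audit-supervised learner

A *plan* is a policy $\pi\in\Pi$ together with a vector $w_h\in\mathcal W_t$ at each node $h$ of length $t-1$ in its tree. The number $v=w_\varnothing$ is its *claim*. The *backup* at an inner node and the *evidence* at step $t\le H$ are
$$
b_h=\big(w_h,\ (w_{h\pi(h)o})_{o\in[O]}\big),\qquad X_t=\big(\xi_t,\ -\mathbf e_{o_t}\otimes\xi_{t+1}\big).
$$
They lie in $\mathbb R^n$ with $n=d(O+1)$, after padding with zeros at the root. At a leaf, put $b_h=(w_h,1)$ and $X_{H+1}=(\xi_{H+1},-Y)$. On every episode of $\pi$, the *residuals* $\langle b_{h_t},X_t\rangle$ telescope:
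$$
\sum_{t=1}^{H+1}\langle b_{h_t},X_t\rangle=v-Y.\tag{3}
$$

A plan that claims too much therefore has a positive mean total residual. By (2), a backup of a spanned policy has residual of mean zero after *every* history, provided the same choice is made. We keep an ellipsoid $\{b:b^\top Gb\le1\}$ that retains all such backups and loses volume when the residuals played are positive. Given a backup $b$ and scaled evidence $x$, the update is
$$
G\ \leftarrow\ (I+\eta\,xb^\top)\,\big(G-\kappa\,Gbb^\top G\big)\,(I+\eta\,bx^\top).\tag{4}
$$

**Lemma 5 (Confidence ellipsoid).** Fix a dimension $n$, a capacity $m$, $B\ge1$, and $\delta'\in(0,1)$. Suppose $\ell\ge\log(9B\sqrt m/\delta')$ and $m\ge8n\ell$. Set
$$
\eta=(8m)^{-1/2},\qquad \kappa=4n\ell/m,
$$
start from $G=I/(16B^2)$, and apply (4) at most $m$ times. The decision to update and the vector $b$ are determined before $x$ is drawn. Assume $b^\top Gb\le1$, $\|x\|_2\le1$, and $|\langle b,x\rangle|\le1$ at every update.

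(a) On every path, the sum of $\langle b,x\rangle$ over the updates is at most $15n\ell\sqrt m$.

(b) Let $\mathcal F$ be a fixed set of vectors of norm at most $B$. Suppose every $f\in\mathcal F$ satisfies $|\langle f,x\rangle|\le1$ and $|\mathbb E[\langle f,x\rangle\mid\text{past}]|\le\sqrt\kappa$ at every update. With probability at least $1-\delta'$, we have $f^\top Gf\le1$ for all $f\in\mathcal F$ at all times.

The learner uses the lemma with $x=X/(2\Lambda)$ and the parameters
$$
m_v=\Big\lceil\Big(\frac{240\Lambda d\ell}{\varepsilon}\Big)^2\Big\rceil,\quad m=(O+1)^2H^2m_v,\quad K=Am,\quad B=\Lambda\sqrt n,\quad \delta'=\frac{\delta}{H^2A^2+3}.
$$
Here $\ell$ is the least positive integer with $\ell\ge\log(9B\sqrt m/\delta')$, so $\ell=\mathcal O(\log(2AOHd\Lambda/(\varepsilon\delta)))$.

> **Algorithm 1: Optimistic continuation planning**
>
> Keep a matrix $G_{t,u}$ of dimension $n$ and capacity $m$ for each step $t$ and choice $u$. Keep one matrix $G_Y$ of dimension $d+1$ and capacity $m_v$. Each uses its own $\eta$ and $\kappa$ from Lemma 5.
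>
> A plan is *admissible* if $b_h^\top G_{t,\pi(h)}b_h\le1$ at every inner node of length $t-1$, and $b_h^\top G_Yb_h\le1$ at every leaf.
>
> Run $m_v$ rounds of the following two stages.
>
> 1. Repeat $K/m_v$ times. Take an admissible plan with the largest claim, run it once, and buy the audit. For each $t\le H$, update $G_{t,u_t}$ with $(b_{h_t},X_t)$. Replace any matrix that has received $m$ updates by a fresh one. If no plan is admissible, halt with an arbitrary policy.
> 2. Draw one of this round's plans uniformly. Run it once, buy the audit and the verification, and update $G_Y$ with $(b_{h_{H+1}},X_{H+1})$.
>
> **Output:** the uniform mixture $\widehat\pi$ of the $K$ policies from stage 1, and $\widehat R=\varepsilon$.

**Theorem 6 (Certified decisions with unknown kernels).** Let $\varepsilon,\delta\in(0,1)$ and $\zeta=\varepsilon/(121H\sqrt{n\ell})$. In every world, Algorithm 1 uses
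$$
\mathcal O\Big(\frac{AO^2d^2H^2\Lambda^2\ell^2}{\varepsilon^2}\Big)\ \text{audited episodes and}\quad \mathcal O\Big(\frac{d^2\Lambda^2\ell^2}{\varepsilon^2}\Big)\ \text{verifications.}
$$
With probability at least $1-\delta$, the following hold for all $\zeta$-spanned $\pi\in\Pi$ simultaneously:

(a) every claim selected in stage 1 is at least $J(\pi)$;

(b) $J(\widehat\pi)\ge J(\pi)-\varepsilon$.

In particular, the learner is $\delta$-sound on $\mathcal M(d,\Lambda)$.

**Remark (Certifying other policies).** The deployment certificate of Wang (2026) needs a known upper bound on $V^\star$. On $\mathcal M(d,\Lambda)$, part (a) supplies one from data. The proof shows that the smallest claim lies in $[V^\star,V^\star+\varepsilon]$.

### 5.2 A matching lower bound

Let $N_a$ and $N_v$ count the audited and the verified episodes, and put $L=\log_2(AOdH)$.

**Theorem 7 (Lower bound).** Let $A,O,\Lambda\ge2$, $\min\{d,H\}\ge8L$, $\varepsilon\le1/(640L)$, and $\delta\le1/8$, and let $\Pi$ contain all deterministic policies. Consider a learner that is $\delta$-sound on $\mathcal M(d,\Lambda)$ and stops almost surely with $\widehat R\le\varepsilon$. For an absolute constant $c>0$:

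(i) on some instance, $\displaystyle\ \mathbb E\Big[\frac{L^3}{\Lambda^2}N_a+N_v\Big]\ge c\,\frac{AO^2d^2H^2}{L^2\varepsilon^2}$;

(ii) on some instance, $\displaystyle\ \mathbb E[N_v]\ge c\,\frac{\min\{d,H\}^2}{\varepsilon^2}$.

A kernel on $d$ hidden states has only $AOd^2$ entries, so the second factor $O$ needs a different kind of instance. In ours, the optimal policy discards value after report sequences that it never meets on its own path. This costs it nothing and lowers the rank of its continuation matrix.

**Corollary 8 (The optimal charge).** Assume the conditions of Theorem 7, with $\Lambda$ fixed, $H\ge d$, and $c_a\le c_v$. Up to factors polylogarithmic in $AOdH/(\varepsilon\delta)$, the minimax expected charge of certifying regret $\varepsilon$ on $\mathcal M(d,\Lambda)$ is
$$
\frac{d^2}{\varepsilon^2}\Big[(c_0+c_a)\,AO^2H^2+c_v\Big].
$$

### 5.3 Probes in place of audits

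A *probe* is an experiment that can be launched at any history $h_t$, returns a reply $\xi_t$ of mean $\varphi(h_t)$, and ends the episode. It obeys the same scale condition as an audit. The learner now sees at most one reply per episode.

**Corollary 9 (No privileged access).** Theorem 6 holds with probes in place of audits, using $H$ times as many episodes and the same bound on verifications.

For example, a probe may make $s$ random choices and return the indicator of the resulting sequence of choices and reports. The weakly revealing condition of Liu et al. (2022) asks that the law of such a probe determine the law of the hidden state. Corollary 9 asks only that it linearly determine the continuation values of one optimal policy.

## 6 Discussion

**Summary.** If the audit spans the continuations of one good policy, nothing else about the kernels affects the worst-case charge. The audits pay for the horizon and the alphabets. The number of verifications depends on them only logarithmically.

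**Application scenarios.** The result gives a criterion for designing intermediate checks, such as tests run during a software task. Their replies should predict how well each continuation of a good policy would do from the current situation. They need not identify that situation.

**Future directions.** Three limits remain.

- The number $d$ can be read off the audit, but the learner does not test whether an optimal policy is spanned. If none is, its guarantee is relative to the best spanned policy.
- The planning step searches over trees. Planning is already PSPACE-hard in a known POMDP (Papadimitriou and Tsitsiklis, 1987), so an efficient version needs more structure.
- Corollary 8 is a minimax law. It does not recover the world-by-world constants of Wang (2026), or the faster rate that the product structure of the parity class permits.

## Guide to the appendices

Appendix A proves Proposition 4, Lemma 5, Theorem 6, and Corollary 9. The last two rest on Lemma 5 and identity (3). Appendix B proves Theorem 7, independently of Appendix A, and then Corollary 8.

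## Appendix A. Proofs for Sections 4, 5.1, and 5.3

> **Roadmap.** Under update (4), the determinant records the residuals that were played. The squared length of a fixed vector moves by a bet on its own residual, and the bet is fair for a true backup. The first fact bounds overclaiming and the second gives optimism.

### A.1 Notation and standard facts

Write $\|f\|_G^2=f^\top Gf$. We use four standard facts.

- *Hoeffding.* A centered variable $\nu$ in an interval of length $c$ satisfies $\mathbb Ee^{\lambda\nu}\le e^{\lambda^2c^2/8}$. Hence the average of $N$ martingale differences with conditional ranges of length $c$ exceeds $c\sqrt{\ell/(2N)}$ with probability at most $e^{-\ell}$.
- *Ville.* A nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$.
- *Nets.* Any subset of a ball of radius $B$ in $\mathbb R^n$ contains an $r$-net of size at most $(1+2B/r)^n$.
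- *John.* A symmetric convex body in dimension at most $d$ has a linear image that lies between the centered balls of radii $\Lambda$ and $\Lambda\sqrt d$.

To obtain (1), apply John's theorem to the symmetric convex hull of $\mathcal W_t$ inside its span. Project $\xi_t$ onto that span and apply the inverse transpose map. Inner products are preserved, and the inner ball gives $\Lambda\|\xi_t\|_2\le\Lambda$.

### A.2 Proof of Proposition 4 (bounds on the dimension)

(1) Spanning factors each continuation matrix through $\mathbb R^d$, so its rank is at most $d$. Conversely, at each length choose columns $\alpha_{h_1},\alpha_{h_2},\dots$ that form a basis of the column space with maximal volume. By Cramer's rule, every column is a combination of them with coefficients in $[-1,1]$. After history $g$, let the reply be $(\alpha_{h_i}(g))_i$, padded with zeros, and take $\mathcal W_t=[-1,1]^{d(\pi)}$.

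(2) Let $w_h(z)\in[0,1]$ be the value of the continuation from state $z$. Then $\alpha_h(g)=\sum_z\mathbb P(z\mid g)\,w_h(z)$. Take the indicator vector of the state as the reply, and $\mathcal W_t=[0,1]^S$.

(3) The column $\alpha_h$ depends on $h$ only through its length and the register value. Each matrix therefore has at most $r$ distinct columns. ∎

### A.3 Proof of Lemma 5 (confidence ellipsoid)

*Basic bounds.* Put $\widetilde G=G-\kappa Gbb^\top G$ and let $G^+$ be the updated matrix. We have $\kappa\le\frac12$, $\eta\le\frac12$, and $\ell\ge1$. Cauchy–Schwarz and $\|b\|_G\le1$ give $(1-\kappa)G\preceq\widetilde G\preceq G$. Also $1+\eta\langle b,x\rangle>0$, so every matrix is positive definite. For any $f\in\mathbb R^n$,
$$
\|f\|_{G^+}=\big\|f+\eta\langle f,x\rangle b\big\|_{\widetilde G}\le\|f\|_G+\eta\|f\|_2.\tag{5}
$$
After at most $m$ updates, therefore,
$$
\|f\|_G\le\Big(\frac1{4B}+m\eta\Big)\|f\|_2\le\sqrt m\,\|f\|_2.\tag{6}
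$$

*(a)* The rank-one determinant formula gives
$$
\det G^+=\det G\cdot\big(1-\kappa\|b\|_G^2\big)\big(1+\eta\langle b,x\rangle\big)^2.
$$
We have $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, and $\log(1-y)\ge-2y$ for $0\le y\le\frac12$. Each update thus raises $\log\det G$ by at least $2\eta\langle b,x\rangle-2\eta^2-2\kappa$. By (6), the total increase is at most $n\log(16B^2m)\le2n\ell$. Hence
$$
\sum\langle b,x\rangle\le\frac{n\ell+m\eta^2+m\kappa}{\eta}=\Big(5n\ell+\frac18\Big)\sqrt{8m}\le15n\ell\sqrt m.
$$

*(b)* Fix $f\in\mathcal F$. At an update, put $s=f^\top Gb$ and $\vartheta=1-\kappa\|b\|_G^2\in[0,1]$. Both are determined by the past, and $f^\top\widetilde Gb=\vartheta s$. Expanding the equality in (5) gives
$$
\|f\|_{G^+}^2-\|f\|_G^2\le-\kappa s^2+2\eta\vartheta s\langle f,x\rangle+\eta^2.
$$
Let $\nu$ be $\langle f,x\rangle$ minus its conditional mean. The mean contributes at most $2\eta|s|\sqrt\kappa\le\kappa s^2/2+2\eta^2$ to the right side. The increment is therefore at most $D+3\eta^2$, where
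$$
D=2\eta\vartheta s\nu-\kappa s^2/2.
$$
Set $D=0$ at times without an update. For $\lambda=\kappa/(4\eta^2)=8n\ell$, Hoeffding's lemma gives
$$
\mathbb E[e^{\lambda D}\mid\text{past}]\le\exp\big(2\lambda^2\eta^2s^2-\lambda\kappa s^2/2\big)=1.
$$
By Ville's inequality, the partial sums of $D$ stay below $\frac18$ except with probability $e^{-n\ell}$. When they do, at all times
$$
\|f\|_G^2\le\tfrac1{16}+\tfrac18+3m\eta^2=\tfrac9{16}.
$$
Apply this to a $1/(4\sqrt m)$-net of $\mathcal F$ with at most $(9B\sqrt m)^n$ points. The total failure probability is at most $(9B\sqrt m\,e^{-\ell})^n\le\delta'$. On the complement, (6) gives $\|f\|_G\le\frac34+\frac14$ for every $f\in\mathcal F$. ∎

### A.4 Proof of Theorem 6 (certified decisions with unknown kernels)

The algorithm runs at most $K+m_v$ episodes and verifies at most $m_v$, which gives the stated counts.

*The lemma applies.* By (1), every backup has norm at most $B$ and $\|X_t/(2\Lambda)\|_2\le1$. Every backup for step $t$ satisfies $|\langle b,X_t\rangle|\le2\Lambda$. A played backup lies in the current ellipsoid because its plan is admissible. This also holds in stage 2, since $G_Y$ does not change during stage 1. Finally, $m\ge8n\ell$ and $m_v\ge8(d+1)\ell$.

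*(a) Optimism.* Give each $\zeta$-spanned policy the coefficients of Definition 3, with $w_\varnothing=J(\pi)$. Let $\mathcal F_{t,u}$ be the set of backups of these plans at nodes of length $t-1$ with choice $u$. Let $\mathcal F_Y$ be the set of their leaf backups. These sets are not random.

Consider an update of $G_{t,u}$. Condition on all earlier episodes and on the current history $h_t=g$. This determines the played backup and the choice $u$. For $f=b_h\in\mathcal F_{t,u}$, the conditional mean of $\langle f,X_t\rangle$ is
$$
\langle w_h,\varphi(g)\rangle-\sum_oP(o\mid g,u)\,\langle w_{huo},\varphi(guo)\rangle.
$$
By (2), its absolute value is at most $2\zeta$. For an update of $G_Y$, condition on the earlier episodes, the plan drawn, and the complete history $g$. For $f=(w_h,1)\in\mathcal F_Y$, the mean is $\langle w_h,\varphi(g)\rangle-\mu(g)$, of absolute value at most $\zeta$.

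After division by $2\Lambda$, both means are at most $\zeta/\Lambda$ in absolute value. Since $\sqrt{m_v}\le241\Lambda d\ell/\varepsilon$ and $\sqrt m\le241\Lambda Hn\ell/\varepsilon$, both kinds of matrix have
$$
\sqrt\kappa\ \ge\ \frac{2\varepsilon}{241\Lambda H\sqrt{n\ell}}\ \ge\ \frac\zeta\Lambda.
$$
For each pair $(t,u)$, at most $K/m=A$ successive matrices are updated. Apply Lemma 5(b) to these $HA^2$ matrices and to $G_Y$. Outside an event of probability $(HA^2+1)\delta'$, the plan of every $\zeta$-spanned policy is always admissible. This proves (a). It also shows that the algorithm does not halt early if such a policy exists. If none exists, there is nothing to prove.

*(b) Overclaiming.* Let $(\pi_k,v_k)$ be the policy and claim of the $k$th stage-1 plan. Let $\rho_{k,t}$ be the expected residual of that plan at step $t$, over a fresh episode. By (3),
$$
\frac1K\sum_kv_k-J(\widehat\pi)=\frac1K\sum_k\sum_{t\le H}\rho_{k,t}+\frac1K\sum_k\rho_{k,H+1}.\tag{7}
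$$

At each step $t\le H$, at most $K/m+A=2K/m$ matrices are actually updated. By Lemma 5(a), the residuals fed to any one of them sum to at most $30\Lambda n\ell\sqrt m$. The sum of all stage-1 residuals, divided by $K$, is therefore at most
$$
60\Lambda Hn\ell/\sqrt m\le\varepsilon/4.
$$
Within an episode, these residuals sum to $v_k-\langle w_{h_{H+1}},\xi_{H+1}\rangle\in[-2\Lambda,2\Lambda]$, with conditional mean $\sum_{t\le H}\rho_{k,t}$. By Hoeffding's inequality, except with probability $e^{-\ell}\le\delta'$, the first term of (7) is at most
$$
\varepsilon/4+4\Lambda\sqrt{\ell/(2K)}\le\varepsilon/2.
$$

By Lemma 5(a) again, the $m_v$ terminal residuals of stage 2 average at most $30\Lambda(d+1)\ell/\sqrt{m_v}\le\varepsilon/4$. Each lies in $[-2\Lambda,2\Lambda]$. Before the plan is drawn, its conditional mean is the average of $\rho_{k,H+1}$ over the round. Except with probability $\delta'$, the second term of (7) is therefore at most $\varepsilon/4+4\Lambda\sqrt{\ell/(2m_v)}\le\varepsilon/2$.

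The failure probabilities sum to at most $\delta$. Otherwise $J(\widehat\pi)\ge\frac1K\sum_kv_k-\varepsilon$, and (a) gives (b). ∎

### A.5 Proof of Corollary 9 (no privileged access)

Take $K=HAm$. In each stage-1 episode, draw $t$ uniformly from $[H]$, follow the plan to $h_t$, and toss a fair coin.

- On heads, probe at once and put $X'=2(\xi_t,0)$.
- On tails, play $\pi(h_t)$, then probe, and put $X'=2(0,-\mathbf e_{o_t}\otimes\xi_{t+1})$.

Update only $G_{t,\pi(h_t)}$, using $X'$. In stage 2, use a fair coin to choose between $2(\xi_{H+1},0)$ and $2(0,-Y)$.

The vector $X'$ has the same conditional mean as $X_t$. It satisfies $\|X'\|_2\le2$, and $|\langle b,X'\rangle|\le2\Lambda$ for every backup of that step. The optimism argument is unchanged, except that the union bound covers $H^2A^2+1$ matrices.

At most $K/m+HA=2K/m$ matrices are updated in stage 1. The average realized residual is thus at most $60\Lambda n\ell/\sqrt m$. The residual of episode $k$ has conditional mean $\frac1H\sum_{t\le H}\rho_{k,t}$. Except with probability $\delta'$, the first term of (7) is at most
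$$
H\Big(\frac{60\Lambda n\ell}{\sqrt m}+4\Lambda\sqrt{\frac{\ell}{2K}}\Big)\le\frac\varepsilon2.
$$
The second term is bounded as before. ∎

## Appendix B. Proofs for Section 5.2

> **Roadmap.** An episode consists of about $H/L$ modules, each with about $AO^2d^2$ secret signs. We show that an audit of length $d$ spans an optimal policy. The audit and the verifier each carry little information about one sign, and Assouad's method adds up the cost.

### B.1 Two standard facts

If two $\pm1$ variables have means $a$ and $a'$ with $|a'|\le\frac12$, then
$$
\mathrm{KL}\le\chi^2=\frac{(a-a')^2}{1-a'^2}\le\tfrac43(a-a')^2.\tag{8}
$$

Let $(\mathsf P_\theta)$ be laws indexed by sign vectors, and let $\theta^{(j)}$ be $\theta$ with coordinate $j$ flipped. Suppose that, under every $\theta$, an estimator gets an expected fraction of at most $\frac14$ of the signs wrong. Then
$$
\operatorname*{avg}_{\theta,j}\ \mathrm{KL}(\mathsf P_\theta\,\|\,\mathsf P_{\theta^{(j)}})\ge\tfrac12.\tag{9}
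$$
This is Assouad's argument (see Tsybakov, 2009). The average error is at least $\frac12(1-\operatorname{avg}\mathrm{TV})$, so $\operatorname{avg}\mathrm{TV}\ge\frac12$. Pinsker's and Jensen's inequalities then give (9).

### B.2 Proof of Theorem 7(i) (audited episodes)

*The worlds.* Put
$$
p_1=\lfloor\log_2A\rfloor,\quad p_2=\lfloor\log_2O\rfloor,\quad p_3=\lfloor\log_2(d/4)\rfloor,\quad p=p_1+p_2+p_3\le L.
$$
Let $M=\lfloor H/(4p)\rfloor\ge H/(8L)$, $\Delta=32\varepsilon/M$, and $\mathcal Y=\{0,1\}^{p_2+p_3}$. Write $\mathrm{dist}$ for Hamming distance. A world is a family of signs $\theta_i(u,y,y')$, indexed by $i\in[M]$, $u\in\{0,1\}^{p_1}$, and $y,y'\in\mathcal Y$.

An episode runs $M$ modules and then idles. Symbols outside the range needed at a step are reduced modulo that range. Module $i$ has four phases.

1. *Context.* The world reports $p$ fair bits, one per step. They form $x=(u^\circ,y)\in\{0,1\}^{p_1}\times\mathcal Y$.
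2. *Pivot.* In one step the agent chooses $u\in\{0,1\}^{p_1}$. A fair coin selects *quiz* or *check*. In a quiz, $y'$ is uniform on $\mathcal Y$. In a check, $y'=y$. The report is the first $p_2$ bits of $y'$.
3. *Disclosure.* Over $p_3+1$ steps, the world reports the coin and the string $j$ of remaining bits of $y'$.
4. *Answer.* The agent chooses $p_2+p_3+\lceil\log_2p\rceil$ bits, one per step, and the reports are constant. In a quiz, the first bit is a guess $s\in\{\pm1\}$. In a check, the bits spell an integer, and the *loss* $r\in[0,4p)$ is that integer times $2/|\mathcal Y|$.

A module takes at most $4p$ steps. Put $q_i=\mathbf 1\{\text{quiz}\}\,s\,\theta_i(u,y,y')$ and
$$
\mathrm{score}_i=q_i-\mathrm{dist}(u,u^\circ)-\mathbf 1\{\text{check}\}\,r\ \in[-5p,1].
$$
The outcome is Bernoulli with mean $\frac12+\Delta\sum_i\mathrm{score}_i$. This mean lies in $[\frac14,\frac34]$ because $5pM\Delta\le\frac14$. The report kernels do not depend on $\theta$.

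*An optimal policy.* No policy has expected score above $\frac12$ in a module. Define
$$
\gamma_i(u,\bar y,y)=\frac1{|\mathcal Y|}\sum_{y'\in\mathcal Y}\theta_i(u,\bar y,y')\,\theta_i(u,y,y').
$$
In each module, $\pi_\theta$ uses only that module's reports. Having read the context $\bar x=(\bar u,\bar y)$, it plays $\bar u$. On reading a quiz with $y'$, it guesses $\theta_i(\bar u,\bar y,y')$ and completes the answer with zeros. On reading a check with $y'$, it spells the loss
$$
r=\gamma_i(\bar u,\bar y,y')-1+2\,\mathrm{dist}(\bar y,y').
$$
This number is a multiple of $2/|\mathcal Y|$ in $[0,2(p-1)]$, so it can be spelled. On the policy's own path, a check has $y'=\bar y$ and hence $r=0$. Thus $\pi_\theta$ has expected score $\frac12$ per module and is optimal.

Now suppose the real context is $x=(u^\circ,y)$, while the policy has read $\bar x$. Just before the pivot, its expected score in the module is
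$$
\tfrac12\gamma_i(\bar u,\bar y,y)-\mathrm{dist}(\bar u,u^\circ)-\tfrac12\big[\gamma_i(\bar u,\bar y,y)-1+2\,\mathrm{dist}(\bar y,y)\big]=\tfrac12-\mathrm{dist}(\bar x,x).\tag{10}
$$
The secret signs have cancelled.

*The audit.* Put $\lambda=2\Delta L/\Lambda$, so that $\lambda M\le\frac12$. At the pivot of a quiz in module $i$, draw a sign $Z_i$ of mean $\lambda\theta_i(u,y,y')$. For each dyadic interval $I\subseteq[M]$, draw a sign $Z_I$ of mean $\lambda\sum_{i\in I}q_i$, just after the first answer step of its last module. Given the complete history, these signs and $Y$ are independent.

The reply $\xi_t$ has five groups of coordinates:

- the constant $1$;
- the total penalty $T$ incurred so far, from distances and from loss bits already chosen;
- the bits of the current context reported so far, padded with zeros;
- the vectors $\mathbf 1\{\text{check}\}\mathbf e_j$ and $\mathbf 1\{\text{quiz}\}Z_i\mathbf e_j$, which are zero before the current pivot;
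- the sum of $Z_I$ over the dyadic decomposition of $\{1,\dots,i'\}$, where $i'$ counts the modules whose first answer step has passed.

The length is $2\cdot2^{p_3}+p+3\le d$. The last coordinate is a sum of at most $\lfloor\log_2M\rfloor+1\le L-1$ signs, and its mean is $\lambda\sum_{i\le i'}q_i$.

*The audit spans $\pi_\theta$.* Let $F$ be the number of modules after the current one. Then
$$
\alpha_h(g)=\tfrac12+\Delta\Big(\sum_{i\le i'}q_i-T+\tfrac F2+C_h(g)\Big),
$$
where $C_h(g)$ is the expected score still to come in the current module. There are three cases.

- Before the pivot, the remaining context bits are shared by the real and the believed history. By (10), $C_h(g)$ is $\frac12$ minus the distance between the two context prefixes. This is affine in the real bits.
- After the pivot, the module's remaining reports are determined by the coin and $j$. For fixed $h$, so are the policy's remaining choices. There are therefore a guess $s_h(j)$ and a remaining loss $r_h(j)$ such that
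$$
C_h(g)=\mathbb E\big[\mathbf 1\{\text{quiz}\}\,s_h(j)\,Z_i/\lambda-\mathbf 1\{\text{check}\}\,r_h(j)\bigm|g\big].
$$
Here $s_h=0$ once the first answer step has passed.
- After the last module, $C_h=F=0$.

In every case $\alpha_h(g)=\langle w_h,\varphi(g)\rangle$ for some $w_h$. Let $\mathcal W_t$ be the finite set of all these vectors at step $t$, over all $\theta$ and $h$. It does not depend on the world.

For any such vector and any reply at that step, the terms without the signs $Z$ contribute at most $\frac12+5pM\Delta\le1$ in absolute value. The terms with them contribute at most $L\Delta/\lambda=\Lambda/2$. Since $\Lambda\ge2$, every world belongs to $\mathcal M(d,\Lambda)$.

*Decoding.* Fix an output $\widehat\pi$ and a coordinate $(i,u,y,y')$. Condition on module $i$ having context $(u,y)$ and a quiz with $y'$. Let $\widehat\theta_i(u,y,y')$ be the sign $s$ that maximizes the probability that $\widehat\pi$ plays $u$ and guesses $s$. This is a function of $\widehat\pi$ alone, since the reports do not depend on $\theta$. If the estimate is wrong, then with conditional probability at least $\frac12$ the policy makes a wrong choice or a wrong guess.

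The quantity $\mathbf 1\{\text{quiz}\}-\mathrm{score}_i$ is nonnegative, and it is at least $1$ in a quiz with such a mistake. Let $\omega$ be the fraction of wrong signs in $\widehat\theta$. Then
$$
V^\star-J(\widehat\pi)=\Delta\sum_i\mathbb E\big[\mathbf 1\{\text{quiz}\}-\mathrm{score}_i\big]\ge\frac{\Delta M}{4}\,\omega=8\varepsilon\omega.
$$
Soundness gives $\omega\le\frac18$ with probability at least $\frac78$. Hence $\mathbb E\omega\le\frac14$, and (9) applies.

*Information.* Give the learner all signs $Z$ of each audited episode. Together with the history, they determine the replies.

Flipping the coordinate $(i,u,y,y')$ matters only in an episode whose module $i$ is a quiz at that triple. There it shifts the means of at most $L$ signs $Z$ by $2\lambda$ each, and the mean of $2Y-1$ by $4\Delta$. By (8), an audit contributes divergence at most
$$
\tfrac{16}3L\lambda^2=\tfrac{64}3\Delta^2L^3/\Lambda^2,
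$$
and a verification contributes at most $\frac{64}3\Delta^2$.

Each episode visits at most $M$ coordinates. Apply the chain rule to the transcript, padded with empty observations after stopping. For each $\theta$, the divergences to its neighbours sum to at most
$$
\tfrac{64}3M\Delta^2\ \mathbb E_\theta\big[L^3\Lambda^{-2}N_a+N_v\big].
$$
There are $M2^{p_1}|\mathcal Y|^2\ge MAO^2d^2/512$ coordinates. By (9), some $\theta$ satisfies
$$
\mathbb E_\theta\big[L^3\Lambda^{-2}N_a+N_v\big]\ge\frac3{128}\cdot\frac{AO^2d^2}{512\,\Delta^2}.
$$
Substituting $\Delta\le256L\varepsilon/H$ proves (i). ∎

### B.3 Proof of Theorem 7(ii) (verifications)

This is the usual hypercube instance for linear bandits. Put $k=\min\{d-1,H\}$ and $\Delta=8\varepsilon/k$. Read the first $k$ choices as signs $u_i$, and let all reports be constant. For $\theta\in\{\pm1\}^k$, let $Y$ be Bernoulli with mean $\frac12+\Delta\sum_i\theta_iu_i\in[\frac14,\frac34]$.

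The audit returns $1$ and the signs chosen so far. It spans the policy that plays $\theta$, with $|\langle w,\xi_t\rangle|\le1$, and it carries no information about $\theta$.

Let $\widehat\theta_i$ be the more likely value of $u_i$ under $\widehat\pi$, and let $\omega$ be the fraction of errors. The regret is $2\Delta\sum_i\mathbb P(u_i\ne\theta_i)\ge8\varepsilon\omega$, so (9) applies as before. By (8), flipping one coordinate gives divergence at most $\frac{64}3\Delta^2\,\mathbb E_\theta N_v$. Hence some $\theta$ has $\mathbb E_\theta N_v\ge3k^2/(2^{13}\varepsilon^2)$. ∎

### B.4 Proof of Corollary 8 (the optimal charge)

Theorem 6 gives the upper bound. Since $c_a\le c_v$, every episode that is audited or verified costs at least $c_0+c_a$. There are at least $(N_a+N_v)/2$ such episodes, so Theorem 7(i) gives the first term up to a factor $\mathcal O(L^5)$. Theorem 7(ii) gives the second term when $H\ge d$. The worst-case charge is at least the larger of the two bounds, and hence at least half their sum. ∎
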